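# Primal-Dual Branching of Polynomial Depth for Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a primal-dual branching algorithm for multiobjective linear programs with rational data and a fixed number $k$ of objectives, each bounded below. It computes a triangulation of the weight space, with an optimal primal solution and an affine optimal dual solution on each simplex. Every node has boundedly many children and uses no information from other branches. Branches have length $O(L)$, where $L$ bounds the bit length of the nondominated extreme points, and there are $O(\Phi L^k)$ nodes, where $\Phi$ is the number of simplices reported. It follows that the extreme points can be found in $O(L/\log L)$ rounds of weighted sum problems. This is optimal among deterministic algorithms that see the problem only through polynomially many such problems. For bounded integral feasible sets, a second method needs a polynomial number of rounds that does not depend on the costs.

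**Keywords** Multiobjective linear programming · Weight space decomposition · Primal-dual algorithm · Parallel complexity

## 1 Introduction

Solving a multiobjective linear program (MOLP) amounts to minimizing a weighted sum of its $k$ objectives for all weights at once. The oldest methods pivot from one efficient basis to the next; see [1] for a recent version. Such walks can be organized as a tree by reverse search [2] and distributed over many processors [3], but the tree can be very deep. Already for two objectives the cells of the weight space form a path, which can be exponentially long [4].

Outcome space methods [5, 6] avoid the enumeration of bases. Bökler and Mutzel [7] proved that, for fixed $k$, a dual variant of Benson's algorithm finds the $N$ nondominated extreme points in incremental polynomial time, using $O(N^{\lfloor k/2\rfloor})$ scalarized problems. This method updates one global approximation, and its analysis does not show that the scalarized problems can be solved in few stages. For $k=2$, dichotomic search [8] does split the problem into independent parts, and the arguments used to analyze its convergence [9] bound the depth of the recursion. Its extensions to $k\ge 3$ again maintain a global convex hull [10]. See [11] for a survey.

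Ehrgott, Puerto and Rodríguez-Chía [12] proposed a primal-dual simplex method that branches in the weight space, and observed that its branches can be explored in parallel. The method starts from a dual solution that is feasible for all weights under consideration. Their main result [12, Theorem 3.1] states that, under nondegeneracy or with an anticycling rule, it is finite and solves every weighted sum problem. The proof shows that each node has finitely many children and that each branch is finite. It gives no polynomial bound on the length of a branch and does not relate the number of nodes to the output.

In this paper we obtain such bounds by branching differently. Let $k$ be fixed, the data rational and the objectives bounded below. Theorem 3.1 gives a scheme with bounded degree, branches of length $O(L)$, and a number of nodes within a factor $O(L^k)$ of the number of simplices it reports. Here $L$ is the bit length of the extreme points, which is polynomial in the input size. Neither nondegeneracy nor a common dual feasible solution is needed. The decomposition can therefore be computed in polynomial parallel time, with total work equal to its size times a polynomial. We know of no earlier result of this kind for $k\ge3$. Theorems 3.2 and 4.1 determine the number of rounds needed in the weighted sum oracle model, and Theorem 5.1 removes the dependence on the costs for network problems. These results concern new algorithms; we claim no such bounds for the algorithm of [12].

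Several ideas come from elsewhere. We work in a truncation of the dual image of Heyde and Löhne [13]. The local norms below are those of Macbeath regions, whose hierarchies were used for approximate polytope membership in [14, 15]. The link between this geometry and the flags of a polytope is due to Vernicos and Walsh [16]. We round as Babai does [17], and avoid repetitions by a parent function as in [2]. Our contribution is a canonical discrete hierarchy that can be generated locally from weighted sum problems and that yields the exact decomposition.

## 2 Multiobjective Linear Programming

Let $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $C\in\mathbb Q^{n\times k}$. We consider

$$\text{(MOLP)}\qquad \min\ C^Tx\quad\text{s.t.}\quad x\in X=\{x: Ax=b,\ x\ge0\}.$$

Throughout, $k\ge2$ is fixed, $X\neq\emptyset$, and every objective is bounded below on $X$. Constants in $O(\cdot)$ depend on $k$ only. For $\lambda\in\Lambda=\{\lambda\ge0:\sum_j\lambda_j=1\}$, the problems

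$$(\mathrm P(\lambda))\quad \min\{(C\lambda)^Tx: x\in X\},\qquad (\mathrm D(\lambda))\quad\max\{b^Tu: A^Tu\le C\lambda\}$$

have a common finite value $\varphi(\lambda)$.

The *nondominated extreme points* are the vertices of $C^TX+\mathbb R^k_+$. We denote their set by $Y_{\rm ex}$ and their number by $N$. We are given an integer $L\ge2$ such that all their coordinates are fractions with numerator and denominator at most $2^L$ in absolute value. Cramer's rule provides such an $L$ that is polynomial in the input size.

We have $\varphi(\lambda)=\min_{y\in Y_{\rm ex}}\lambda^Ty$. The *cells* $\Lambda(y)=\{\lambda\in\Lambda:\lambda^Ty=\varphi(\lambda)\}$, $y\in Y_{\rm ex}$, have dimension $k-1$ and form the weight space decomposition. If $\lambda$ is interior to $\Lambda(y)$, every optimal solution $x$ of P($\lambda$) is Pareto optimal and has $C^Tx=y$.

A *flag* of the decomposition, or of a $k$-dimensional polytope, is a chain of faces $F_0\subset\dots\subset F_{k-1}$ with $\dim F_j=j$. Let $\Phi$ be the number of flags of the decomposition. It equals the number of simplices in a barycentric subdivision.

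For $p\in\mathbb R^k$ put $\lambda(p)=(\frac1k+p_1,\dots,\frac1k+p_{k-1},\frac1k-\sum_{j<k}p_j)$, and define

$$K=\{p:\ \lambda(p)\ge0,\ -1\le p_k\le 2+2^{-L}\varphi(\lambda(p))\}.$$

Since $|\varphi|\le2^L$, the polytope $K$ contains $[-k^{-2},k^{-2}]^k$ and lies in $[-3,3]^k$. It has a bottom facet, $k$ side facets and $N$ *upper* facets, which $\lambda(\cdot)$ maps bijectively onto the cells. We write the facet inequalities as

$$s_i(p):=1-\alpha_i^Tp\ge0 .$$

Then $\|\alpha_i\|_1\le k^2$, and $0\le s_i\le1+3k^2$ on $K$. The $\alpha_i$ and the vertices of $K$ have $O(L)$ bits.

The inequalities $s_i\ge0$ are not known to the algorithm. However, solving one problem P($\lambda$) decides whether a point is in the interior of $K$, on its boundary or outside. We call this a *test*. Moreover, substituting D($\lambda$) for $\varphi$ exhibits $K$ as a projection of an explicit polyhedron, so optimizing over $K$ is a linear program.

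**Lemma 2.1** *The polytope $K$ has $O(\Phi)$ flags, and $N\le\Phi=O(N^{\lfloor k/2\rfloor})$.*

*Proof* For a face $\Lambda'$ of $\Lambda$, let $K'$ be the part of $K$ above $\Lambda'$, and count the maximal chains of faces of $K'$ facet by facet. The upper facets contribute at most $\Phi$, because every maximal chain of the subdivision of $\Lambda'$ extends to a flag of the decomposition. The bottom contributes $O(1)$. The at most $k$ side facets are polytopes of the same kind over smaller faces. Induction on $\dim\Lambda'$ proves the first claim.

Every cell has a flag, so $N\le\Phi$. Among $k$-polytopes with $v$ vertices, the cyclic polytope has the most flags [18], namely $O(v^{\lfloor k/2\rfloor})$. Apply this to the polar of $K$, which has $N+k+1$ vertices and at least $\Phi$ flags. □

## 3 Primal-Dual Branching Algorithm for Multiobjective Linear Programming

A node of the algorithm consists of an interior point of $K$ and a grid adapted to the shape of $K$ near that point. Along a branch the points approach the boundary of $K$, whose upper part corresponds to optimal dual solutions.

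For $p\in\operatorname{int}K$ define

$$h(p)=\min_is_i(p),\qquad \|v\|_p=\max_i\frac{|\alpha_i^Tv|}{s_i(p)},$$

$$w_j(p)=\max\{v_j:\ \|v\|_p\le1,\ v_{j+1}=\dots=v_k=0\},\qquad j=1,\dots,k.$$

For $\Gamma>1$, interior points $p,q$ are *$\Gamma$-close* if $\Gamma^{-1}\le s_i(q)/s_i(p)\le\Gamma$ for all $i$. In that case $\|q-p\|_p\le\Gamma$, and the norms, the values of $h$ and the values of $w_j$ at $p$ and $q$ agree within a factor $\Gamma$. Closeness factors multiply along a chain of points.

Because the $s_i$ are affine, each of the following conditions is decided by at most two tests:

- For $\theta>0$, $\|v\|_p\le\theta$ if and only if $p\pm v/\theta\in K$.
- A point $q$ is $\Gamma$-close to $p\in\operatorname{int}K$ if and only if $(\Gamma q-p)/(\Gamma-1)$ and $(\Gamma p-q)/(\Gamma-1)$ lie in $K$.
- For $0<\theta<1$, $h(p)\ge\theta$ if and only if $p/(1-\theta)\in K$. Strict inequality corresponds to $\operatorname{int}K$.

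For $e\in\mathbb Z^k$ let $G_e=2^{e_1}\mathbb Z\times\dots\times2^{e_k}\mathbb Z$. A *frame* is a pair $(p,e)$, with *center* $p\in G_e\cap\operatorname{int}K$, such that:

(a) for each $j$ there is $v^j\in G_e$ with $v^j_j=2^{e_j}$, $v^j_l=0$ for $l>j$, and $\|v^j\|_p\le1$;

(b) $\|v\|_p>1/(20k)$ for every nonzero $v\in G_e$.

We call $V=(v^1,\dots,v^k)$ a *basis* of the frame. It is a lattice basis of $G_e$. For $q\in\operatorname{int}K$, let $\rho(q)$ be the lexicographically smallest frame whose center is $\frac98$-close to $q$. Lemmas 3.1 and 3.3 show that $\rho(q)$ exists.

Next we fix a triangulation of $K$. Put $z_K=0$. For each proper nonempty face $F$, choose a point $z_F$ in its relative interior as follows. Start with the lexicographically smallest vertex of $F$. Write the equations of the affine hull of the vertices chosen so far in reduced row echelon form. Take the first left-hand side, trying sign $+$ before $-$, whose maximum over $F$ exceeds its value on that hull, and add its lexicographically smallest maximizer. When none is left, let $z_F$ be the average of the chosen vertices.

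The point $z_F$ depends only on $F$ and has $O(L)$ bits. Hence we can compute from $k$ and $L$ a power of two $\mu=2^{O(L)}$ such that every nonzero $s_i(z_F)$ lies in $[1/\mu,\mu]$. Define $\eta$ and the integer $\tau=O(L)$ by

$$\eta=\frac1{8\mu^2},\qquad 2^{-\tau}=\eta^k.$$

For a flag $f=(F_0,\dots,F_{k-1})$ of $K$, put $F_k=K$ and

$$S_f=\operatorname{conv}\{z_{F_0},\dots,z_{F_k}\},\qquad q_f=\Big(1-\sum_{j=1}^k\eta^j\Big)z_{F_0}+\sum_{j=1}^k\eta^jz_{F_j}.$$

The simplices $S_f$ triangulate $K$. If $p\in S_f$ has barycentric coordinates $\beta_0,\dots,\beta_k$, then

$$s_i(p)=\beta_k+\sum_{j<k}\beta_js_i(z_{F_j}),\qquad h(p)=\beta_k,\tag{1}$$

because the sum vanishes for the facet $F_{k-1}$. In particular $h(q_f)=2^{-\tau}$.

To *locate* a point $p$, put $p^k=p$ and $F_k=K$. For $j=k-1,\dots,0$, let $p^j$ be the point where the ray from $z_{F_{j+1}}$ through $p^{j+1}$ leaves $K$, and let $F_j$ be the smallest face containing $p^j$. The procedure fails if a ray is undefined or if $\dim F_j\ne j$. If $p\in\operatorname{int}S_f$, it returns $f$, since $p^j$ then lies in the relative interior of $\operatorname{conv}\{z_{F_0},\dots,z_{F_j}\}$.

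Finally, a *node of level* $t\in\{0,\dots,\tau\}$ is a triple $(p,e,t)$ such that $(p,e)$ is a frame and

$$\tfrac12\le2^th(p)\le2.\tag{2}$$

For $t\ge1$ its *parent* is the frame $\rho((1-2^{-t})p)$ with level $t-1$. A node is stored together with a basis, which is not part of its identity.

**Algorithm 3.1** (Primal-dual branching for MOLP)

Step 1 List the nodes of level 0 and process each of them.

Step 2 At a node of level $t<\tau$, list its children and process each of them independently.

Step 3 At a node $(p,e,\tau)$, locate $p$.

- Stop if this fails. Stop also if it returns a flag $f$ for which $F_{k-1}$ is not an upper facet or $\rho(q_f)\neq(p,e)$.
- Otherwise put $\lambda^j=\lambda(z_{F_j})$ for $j=0,\dots,k-1$. Compute optimal solutions $u^j$ of D($\lambda^j$) and $x$ of P($\lambda^{k-1}$). Report the simplex $\Sigma=\operatorname{conv}\{\lambda^0,\dots,\lambda^{k-1}\}$, the solution $x$, and the affine map $u$ on $\Sigma$ with $u(\lambda^j)=u^j$.

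To analyze the algorithm, we first show that frames exist everywhere and are locally few.

**Lemma 3.1** *Every $q\in\operatorname{int}K$ is $\frac98$-close to the center of a frame.*

*Proof* Let $\delta=1/(8k)$ and choose $e$ with $\delta w_j(q)/2<2^{e_j}\le\delta w_j(q)$ for all $j$. Scaling a maximizer in the definition of $w_j(q)$ gives a vector $g^j$ with $\|g^j\|_q\le\delta$, $g^j_j=2^{e_j}$ and $g^j_l=0$ for $l>j$.

Add to $q$ successive multiples of $g^k,\dots,g^1$, with coefficients in $[-\frac12,\frac12]$, so as to round coordinates $k,\dots,1$ into $G_e$. The result $p$ has $\|p-q\|_q\le1/16$. Thus $s_i(p)/s_i(q)\in[\frac{15}{16},\frac{17}{16}]$, and $p$ is $\frac98$-close to $q$.

Rounding $g^j$ in the same way with $g^{j-1},\dots,g^1$ gives $v^j\in G_e$ with $\|v^j\|_q\le1/8$. This proves (a). If the last nonzero coordinate of $v\in G_e$ has index $j$, then $\|v\|_q\ge2^{e_j}/w_j(q)>1/(16k)$. Hence $\|v\|_p>1/(18k)$, which proves (b). □

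**Lemma 3.2** *If $(p,e)$ is a frame with basis $V$, then $2^{e_j}\le w_j(p)=O(2^{e_j})$ for all $j$, and $\|\xi\|_\infty=O(\|V\xi\|_p)$ for all $\xi\in\mathbb R^k$.*

*Proof* The lower bound follows from (a). The unit ball of $\|\cdot\|_p$ contains the maximizers defining the $w_j(p)$ and their negatives, so its volume is at least $2^k\prod_jw_j(p)/k!$. By (b) and Minkowski's convex body theorem, this volume is at most $2^k(20k)^k\prod_j2^{e_j}$. The ratios $w_j(p)/2^{e_j}$ are thus at least 1 and have a bounded product, so each is bounded.

For $v=V\xi$ we have $|\xi_k|2^{e_k}=|v_k|\le w_k(p)\|v\|_p$, so $|\xi_k|=O(\|v\|_p)$. Subtract $\xi_kv^k$, which has norm $O(\|v\|_p)$, and repeat with coordinates $k-1,\dots,1$. □

**Lemma 3.3** *Let $\Gamma>1$ be a rational constant and let $(p,e)$ be a frame with basis $V$. There are $O(1)$ frames whose centers are $\Gamma$-close to $p$. They can be listed, with bases, by $O(1)$ tests. The candidates and the test points can be computed from $p,e,V$ before any test is made.*

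*Proof* Let $(p',e')$ be such a frame. By Lemma 3.2 and closeness, $\|e'-e\|_\infty\le r$ for a constant integer $r$. Hence $G_{e'}\subseteq2^{-r}V\mathbb Z^k$, and $p'-p$ belongs to the latter lattice.

The vector $p'-p$ has $\|\cdot\|_p$-norm at most $\Gamma$. So does every $v\in G_{e'}$ with $\|v\|_{p'}\le1$. By Lemma 3.2 all these vectors belong to

$$E=\{2^{-r}V\xi:\ \xi\in\mathbb Z^k,\ \|\xi\|_\infty\le r'\}$$

for a constant $r'$. For every $e'$ with $\|e'-e\|_\infty\le r$ and every $p'\in(p+E)\cap G_{e'}$, test whether $p'$ is $\Gamma$-close to $p$. For every $v\in E\cap G_{e'}$, also test $\|v\|_{p'}\le1$ and $\|v\|_{p'}\le1/(20k)$. When $p'$ is $\Gamma$-close to $p$, these answers decide (a) and (b) and provide a basis. □

**Lemma 3.4** *The parent of a node $(p,e,t)$, $t\ge1$, is a node, and its center is $4$-close to $p$.*

*Proof* Let $q=(1-2^{-t})p$, so that $s_i(q)=(1-2^{-t})s_i(p)+2^{-t}$. By (2), $s_i(p)\ge2^{-t-1}$, and therefore $q$ is 3-close to $p$. Also

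$$2^{t-1}h(q)=\tfrac12\big((1-2^{-t})2^th(p)+1\big)\in[\tfrac58,\tfrac32].$$

The center $p'$ of $\rho(q)$ is $\frac98$-close to $q$. It is thus $\frac{27}8$-close to $p$, and $2^{t-1}h(p')\in[\frac59,\frac{27}{16}]$, which gives (2). □

The next lemma allows an approximate point to identify a flag exactly.

**Lemma 3.5** *If $p$ is $\frac98$-close to $q_f$, then $p\in\operatorname{int}S_f$.*

*Proof* Let $\beta'_0,\dots,\beta'_k$ be the affine coordinates of $p$ with respect to the vertices of $S_f$. We show by descending induction that $|\beta'_j-\eta^j|\le\eta^j/2$ for $j=k,\dots,1$.

Choose a facet that contains $F_{j-1}$ but not $F_j$, and let $s$ be its function $s_i$. Then $s(z_{F_l})=0$ for $l<j$, and $s(z_{F_j})\ge1/\mu$. Closeness gives $|s(p)-s(q_f)|\le s(q_f)/8$, that is,

$$\Big|\sum_{l\ge j}(\beta'_l-\eta^l)s(z_{F_l})\Big|\le\frac18\sum_{l\ge j}\eta^ls(z_{F_l}).$$

Divide by $s(z_{F_j})$ and use the induction hypothesis for $l>j$. This yields

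$$|\beta'_j-\eta^j|\le\frac{\eta^j}8+\frac58\mu^2\sum_{l>j}\eta^l\le\eta^j\Big(\frac18+\frac54\mu^2\eta\Big)<\frac{\eta^j}2 .$$

Finally $\beta'_0\ge1-3\eta>0$, so all coordinates are positive. □

**Theorem 3.1** *Let $k$ be fixed, and let the MOLP be rational and feasible with all objectives bounded below. Then Algorithm 3.1 generates a forest with $O(1)$ roots and the following properties.*

*(i) Every node has $O(1)$ children. It is processed, from the input and its own $O(L)$ bits of data, by solving $O(1)$ linear programs of polynomial size. At levels below $\tau$ these are all of the form* P($\lambda$).

*(ii) Every branch has length $O(L)$.*

*(iii) There are $O(\Phi L^k)$ nodes.*

*(iv) The algorithm reports a triangulation of $\Lambda$ into $\Phi$ simplices, each exactly once. For each report $(\Sigma,x,u)$, the solution $x$ is Pareto optimal, and $x$ and $u(\lambda)$ are optimal for* P($\lambda$) *and* D($\lambda$) *for all $\lambda\in\Sigma$. The vectors $C^Tx$ are exactly the nondominated extreme points.*

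*Proof* (i) *Branching.* A node of level 0 has $\frac12\le s_i(p)\le1+3k^2$, so its center is $O(1)$-close to the origin. The norm $\|\cdot\|_0$ agrees with $\|\cdot\|_\infty$ within a constant factor. Hence the proof of Lemma 3.3 applies with $p=0$, $e=0$ and $V$ the identity, and it lists the roots.

At a node $(p,e,t)$, list the frames whose centers are 4-close to $p$. By Lemma 3.4 they include all children. For each listed $(p',e')$, test (2) at level $t+1$, and test which listed centers are $\frac98$-close to $q'=(1-2^{-t-1})p'$. If $p$ is not among them, $(p,e)$ is not the parent. If it is, every frame competing in the definition of $\rho(q')$ has a center $(\frac98)^2$-close to $p$ and is in the list. In both cases we can decide whether $\rho(q')=(p,e)$. The same argument decides whether $\rho(q_f)=(p,e)$ in Step 3.

Since $h(p)/k^2\le w_j(p)\le6$, Lemma 3.2 gives $|e_j|=O(L)$. Thus nodes, bases and test points have $O(L)$ bits. So do the points $p^j$ found when locating $p$, since there are only $k$ of them and each is the intersection of a line with a facet hyperplane.

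It remains to access the smallest face containing such a point $p^j$. Every nonzero $s_i(p^j)$ is at least $2^{-O(L)}$. For a sufficiently small $\varepsilon=2^{-O(L)}$, this face is therefore

$$\{q\in K:\ p^j+\varepsilon(p^j-q)\in K\}.$$

Optimizing over this set is a linear program with two copies of the constraints of D($\lambda$). Hence its dimension, its point $z_F$ and the next ray are found with $O(1)$ linear programs. The facet $F_{k-1}$ is upper exactly when $z_{F_{k-1}}$ lies on neither the bottom nor a side.

(ii) *Length of the branches.* Levels run from $0$ to $\tau=O(L)$. By Lemma 3.4, every node has a unique chain of ancestors ending in a root. Every node is therefore visited exactly once.

(iii) *Number of nodes.* Let $p\in S_f$ be the center of a node, with barycentric coordinates $\beta_0,\dots,\beta_k$, and put $\bar\beta_j=\max\{\beta_j,\beta_k\}$. By (1) and $s_i(p)\ge\beta_k$,

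$$s_i(p)\le\sum_{j=0}^k\bar\beta_js_i(z_{F_j})\le s_i(p)+k(1+3k^2)\beta_k=O(s_i(p)).\tag{3}$$

Label $p$ by $f$ and by the $k+1$ integers $\lfloor-\log_2\bar\beta_j\rfloor$. These integers lie in $\{0,\dots,\tau+1\}$, and at least one of them is at most $\log_2(k+1)$. By Lemma 2.1 there are $O(\Phi\tau^k)$ labels.

By (3), centers with the same label are $O(1)$-close. By Lemma 3.3 each label thus accounts for $O(1)$ frames. By (2), a frame occurs at no more than three levels.

(iv) *Output.* Let $f$ be a flag of $K$ ending in an upper facet. Since $h(q_f)=2^{-\tau}$, the frame $\rho(q_f)$ defines a node of level $\tau$. By Lemma 3.5, locating its center returns $f$, so this node reports $f$. The check in Step 3 prevents every other node from doing so. The reported simplices are therefore exactly those of a barycentric subdivision of the decomposition.

Suppose $F_{k-1}$ lies above $\Lambda(y)$. Then $\lambda^{k-1}$ is interior to $\Lambda(y)$, so $x$ is Pareto optimal, $C^Tx=y$, and $x$ is optimal on all of $\Sigma$. For a convex combination $\lambda=\sum_j\beta_j\lambda^j$ we have

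$$A^Tu(\lambda)\le C\lambda,\qquad b^Tu(\lambda)=\sum_j\beta_j(\lambda^j)^Ty=(C\lambda)^Tx .$$

Hence $u(\lambda)$ is optimal too. Every cell contains a reported simplex, so every $y\in Y_{\rm ex}$ occurs. □

With a polynomial algorithm for the linear programs, the forest can be processed in polynomial parallel time, with total work $\Phi$ times a polynomial. A depth-first traversal does the same work in polynomial space.

Each extreme point can also be announced only once. Fix a basis $d^1,\dots,d^{k-1}$ of the direction space of $\Lambda$. Announce $C^Tx$ only if $\Sigma$ contains $\lambda^{k-1}+\sum_j\varepsilon^jd^j$ for all small $\varepsilon>0$. Exactly one simplex in each cell has this property.

If only $Y_{\rm ex}$ is wanted, weighted sum problems suffice. A *call* with weight $\lambda$ returns $C^Tx$ for an optimal solution $x$ of P($\lambda$). A *round* is a batch of calls whose weights are all chosen before any of their answers is seen.

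**Theorem 3.2** *Under the assumptions of Theorem 3.1, for every $H\ge2$ the set $Y_{\rm ex}$ can be determined from $k$, $L$ and $O(\Phi L^kH)$ calls, made in $O(1+L/\log H)$ rounds.*

*Proof* The candidate children of a node, including their bases, form a list of length at most some constant $\gamma\ge2$. This list and all tests in Step 2 can be written down without knowing any answer. Let $r=\max\{1,\lfloor\log_\gamma H\rfloor\}$. In one round, make the tests for all current nodes and for all their candidate descendants over the next $r-1$ generations. This costs $O(H)$ calls per current node and advances $r$ levels. In a last round, make a call at $\lambda(p)$ for each node $(p,e,\tau)$.

We claim that every $y\in Y_{\rm ex}$ is returned. Let $F$ be its upper facet, with function $s$, and put $q=(1-2^{-\tau})z_F$. Then $s(q)=2^{-\tau}$, while all other $s_i(q)$ are at least $1/\mu$. So $\rho(q)$ defines a node of level $\tau$. Its center $p$ has $s(p)\le2^{1-\tau}$, and $s_i(p)\ge1/(2\mu)$ for the other facets.

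By the definition of $K$, the coefficient of $p_k$ in $s$ lies in $[-1,-\frac13]$. In every $s_i$ it has absolute value at most 1. Raising $p_k$ by at most $6\cdot2^{-\tau}<1/(2\mu)$ therefore reaches the relative interior of $F$. Hence $\lambda(p)$ is interior to $\Lambda(y)$, and the call returns $y$. The extreme points can be selected from the returned vectors without further calls. □

## 4 Illustrative Example and Lower Bounds

For a finite set $\Theta\subset[0,1]$, let $X$ be the unit simplex in $\mathbb R^\Theta$ and let the rows of $C$ be

$$y^\theta=(\theta^2-2\theta,\ \theta^2,\ 0,\dots,0),\qquad\theta\in\Theta .$$

If $\lambda_1+\lambda_2>0$ and $\omega=\lambda_1/(\lambda_1+\lambda_2)$, then

$$\lambda^Ty^\theta=(\lambda_1+\lambda_2)\big((\theta-\omega)^2-\omega^2\big).$$

So P($\lambda$) selects a point of $\Theta$ nearest to $\omega$. All $y^\theta$ are nondominated extreme points. The cells are simplices arranged in a path, and $\Phi=k!\,|\Theta|$.

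Take for $\Theta$ all multiples of $2^{-\lfloor L/2\rfloor}$ in $[0,1]$. A method that starts in one cell and moves between adjacent cells needs $2^{\Omega(L)}$ successive moves. Algorithm 3.1 has depth $O(L)$. This order is the best possible for a forest with bounded degree, boundedly many roots and boundedly many reports per node.

The same family shows that Theorem 3.2 cannot be improved by using more adaptive choices of weights.

**Theorem 4.1** *Consider a deterministic algorithm that knows $k$ and $L$, accesses the MOLP only through calls, and makes at most $W$ calls per round. Let*

$$r=\Big\lfloor\frac{L-2}{2\log_2(W+3)}\Big\rfloor .$$

*Then there is an instance with at most $2r+3$ nondominated extreme points on which $r$ rounds do not determine $Y_{\rm ex}$.*

*Proof* An adversary starts with $\Theta=\{0,1\}$ and the interval $I=[0,1]$. In each round it divides $I$ into $W+3$ equal parts. Among the $W+1$ inner parts, one has no queried value $\omega$ in its interior. The adversary makes this part the new $I$ and adds its endpoints to $\Theta$. It answers each call with $y^\theta$ for a nearest $\theta\in\Theta$, and with $y^0$ if $\lambda_1+\lambda_2=0$.

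All later points are placed in the interior of $I$, which contains no queried value. So the answers remain correct. After $r$ rounds they are correct both for $\Theta$ and for $\Theta$ together with the midpoint of $I$. These two instances have different sets $Y_{\rm ex}$. All coordinates have absolute value at most 1 and denominators at most $4(W+3)^{2r}\le2^L$. □

On these instances $\Phi=O(L)$. An algorithm that makes $(\Phi L)^{O(1)}$ calls therefore needs $\Omega(L/\log L)$ rounds in the worst case. Theorem 3.2 with $H=L$ attains this order.

## 5 Special Cases

For $k\le3$, Lemma 2.1 gives $\Phi=\Theta(N)$, so Algorithm 3.1 has $O(NL^k)$ nodes. For an assignment problem with integer costs of polynomial magnitude, $L$ is logarithmic in the problem size, and so is the length of every branch.

We now turn to the network problems that motivated [12], allowing arbitrary costs. The number of rounds can then be bounded independently of $L$, provided the branches exchange their results between phases. In this section a call returns the lexicographically smallest optimal outcome, which belongs to $Y_{\rm ex}$. For a flow problem, such a call consists of $k+1$ successive minimum cost flow problems.

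The first lemma is a form of a result of Goemans, see [19]. The grouping by ratios in the proof of the theorem follows [20].

**Lemma 5.1** *Let $g\in\mathbb R^M$ and let $B\ge1$ be an integer. The nonzero numbers $|g^T\xi|$ with $\xi\in\mathbb Z^M$ and $\|\xi\|_\infty\le B$ meet $O(M\log(2MB))$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

*Proof* From every second interval that is met, choose one vector $\xi$ with $g^T\xi$ in that interval. Suppose $r$ vectors are chosen. Successive values have ratio greater than 2, so the $2^r$ subset sums of these vectors are distinct. Hence $2^r\le(2rB+1)^M$, which gives the claim. □

**Theorem 5.1** *Let $k$ be fixed, and let $X$ be a polytope whose vertices lie in $\{0,\dots,U\}^n$, where $U\ge1$. Put $\nu=n\log_2(2nU)$. For every cost matrix $C$, the set $Y_{\rm ex}$ can be determined with $N^{\lfloor k/2\rfloor}\nu^{O(1)}$ lexicographic calls, made in $O(\nu^{3k})$ rounds.*

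*Proof* For $Y\subseteq Y_{\rm ex}$ write $\varphi_Y(\lambda)=\min_{y\in Y}\lambda^Ty$. Start with one extreme point in $Y$ and proceed in phases.

*A phase.* The function $\varphi_Y-\varphi$ is convex on each cell of the decomposition defined by $Y$. One round of calls at the vertices of that decomposition therefore gives $\Delta=\max_\Lambda(\varphi_Y-\varphi)$. If $\Delta=0$, then $Y=Y_{\rm ex}$ and we stop. Otherwise take a barycentric subdivision, which has $O(N^{\lfloor k/2\rfloor})$ simplices by Lemma 2.1, and treat all its simplices in parallel.

For a simplex $\Sigma$, let $Z$ initially consist of the point of $Y$ that attains $\varphi_Y$ on $\Sigma$. In one round, make calls at the $O(|Z|^k)$ vertices of the subdivision of $\Sigma$ defined by $Z$. If $\varphi_Z-\varphi>\Delta/2$ at one of them, add the point returned there to $Z$ and repeat. When all simplices are finished, add all sets $Z$ to $Y$. The next value of $\Delta$ is at most half the present one.

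*Length of a phase.* Let $\lambda^1,\dots,\lambda^k$ be the vertices of $\Sigma$, and put

$$r_j(y)=(\lambda^j)^Ty-\varphi(\lambda^j)\ge0 .$$

For $y\in Y_{\rm ex}$, this equals $(C\lambda^j)^T(x-x^j)$ for vertices $x,x^j$ of $X$. By Lemma 5.1, the label $\lfloor\log_{3/2}r_j(y)\rfloor$ takes $O(\nu)$ values, including $-\infty$ for $r_j(y)=0$.

Suppose $y$ is added at $\lambda=\sum_j\beta_j\lambda^j$. Since $y$ is optimal there and $\varphi_Y$ is affine on $\Sigma$,

$$\sum_j\beta_jr_j(y)=\varphi(\lambda)-\sum_j\beta_j\varphi(\lambda^j)\le\sum_j\beta_j\big(\varphi_Y(\lambda^j)-\varphi(\lambda^j)\big)\le\Delta .$$

If some earlier $y'\in Z$ had the same $k$ labels, we would have

$$\lambda^T(y'-y)\le\tfrac12\sum_j\beta_jr_j(y)\le\Delta/2,$$

contrary to the choice of $y$. Thus $|Z|=O(\nu^k)$, and a phase has $O(\nu^k)$ rounds.

*Number of phases.* The value $\Delta$ is attained at a vertex $\lambda$ of the decomposition defined by $Y$. This vertex is the unique solution of $\mathbf 1^T\lambda=1$ and $k-1$ equations $g_j^T\lambda=0$, where each $g_j$ is a unit vector or a difference of two points of $Y$. Moreover $\Delta=g^T\lambda$ for a difference $g$ of two points of $Y_{\rm ex}$. Hence

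$$\Delta=\frac{\det(g,g_1,\dots,g_{k-1})}{\det(\mathbf 1,g_1,\dots,g_{k-1})}.$$

Each column is an integer combination, with coefficients of absolute value at most $U$, of $n+k+1$ fixed vectors: the rows of $C$, the unit vectors and $\mathbf 1$. By multilinearity, both determinants are integer combinations of $(n+k+1)^k$ fixed numbers, with coefficients of absolute value at most $U^k$.

By Lemma 5.1, the absolute values of these determinants meet $O(\nu^k)$ dyadic intervals. The positive values of $\Delta$ therefore meet $O(\nu^{2k})$ dyadic intervals. Since $\Delta$ at least halves in every phase, there are $O(\nu^{2k})$ phases. Multiplying the bounds gives the theorem. □

## 6 Concluding Remarks

For a fixed number of objectives, the finiteness statement of [12] can be replaced by a quantitative one. A suitable primal-dual scheme has bounded degree, depth linear in $L$, and size linear in its output up to a power of $L$. An exponentially large decomposition thus requires much work, but only a polynomially long chain of dependent computations.

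The constants in Lemma 3.3 grow quickly with $k$, and we have not implemented the algorithm. The lower bound of Theorem 4.1 applies to deterministic weighted sum oracle algorithms, not to methods that inspect $A$, $b$ and $C$.

Two questions remain open. The first is whether the factor $L^k$ can be replaced by a polynomial whose degree does not depend on $k$. The second is whether the cost-independent bound of Theorem 5.1 can be attained without any exchange between branches.
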